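\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\LS}{\Delta_{\mathbb S}}

\title{Chordal Deflation Finds All Nondegenerate Local Minima of a Nonlinear Least Squares Problem in Three or More Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deflation looks for further local minima of a nonlinear least squares problem by placing poles at the points already computed. We show that it finds all nondegenerate local minima if distances are measured in the chordal metric, every computed minimizer of the deflated objective is itself deflated, and each one is also refined by a locally convergent undeflated method. The objective must be positive and $C^2$ in $\ell\ge3$ variables, and must satisfy a one-sided curvature bound that a fixed weight can always enforce. No genericity or randomness is needed, and in each run the solver may return any local minimizer whatsoever. For a given problem, all minima that the undeflated method captures from chordal distance $\rho$ are found within $O(\rho^{-2\ell(\ell-1)/(\ell-2)})$ runs, and all but $\varepsilon\rho^{-\ell}$ of them within $O_\varepsilon(\rho^{-\ell})$ runs. The reason is that the deflated points equidistribute on a sphere, and for $\ell\ge5$ they do so at the optimal Wasserstein rate. With the usual Euclidean operator and $\ell\ge4$ they instead leave every bounded set, and minima can be missed.
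\end{abstract}

\noindent\textbf{MSC codes.} 90C26, 65K05, 65K10, 31C20

\noindent\textbf{Key words.} deflation, nonlinear least squares, global convergence, equidistribution

\section{Introduction}

A local optimization method returns one local minimum, while applications often call for all of them. Deflation alters the problem after each run so that the same method goes somewhere else in the next. Its theory explains why a known solution is not returned again. In this paper we ask whether every unknown solution is eventually returned.

The technique goes back to the removal of computed roots from a polynomial, studied by Wilkinson \cite{Wilkinson}. Brown and Gearhart carried it over to systems of equations \cite{BG}, and Farrell, Birkisson and Funke introduced the shifted operators now in general use \cite{FBF}. Farrell, Beentjes and Birkisson proved that one initial guess yields several solutions if it lies in their local convergence balls for the successive deflated problems \cite{FBB}. Without hypotheses of this kind there is no assurance of success, as is noted in recent applications \cite{Panici}.

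Bloor Riley, Webb and Baker \cite{BWB} brought deflation to the minimization of $f=\frac12\|r\|^2$. Their ``bad'' deflated Gauss--Newton method is derived from the objective $\mu^2f$, where $\mu$ is the deflation operator. It owes its name to the fact that local minima of $\mu^2f$ are usually not local minima of $f$. Such spurious minima are also the central difficulty of the tunnelling method \cite{LM}. One can place a new pole at each of them, much as penalties are accumulated in metadynamics \cite{LP} and basin climbing \cite{Kushima}. However, new poles create new spurious minima between them, and a local solver might be occupied with these forever.

We prove that this cannot happen in three or more variables, provided the Euclidean distance in $\mu$ is replaced by the chordal distance and the objective satisfies a curvature bound that can always be arranged. \emph{Every} sequence of successive local minimizers is then equidistributed on the sphere obtained from $\R^\ell$ by stereographic projection. Refining these points with the undeflated method therefore finds every nondegenerate local minimum of $f$, and Theorem~\ref{thm:main} bounds the number of runs. To our knowledge this is the first such guarantee for deflation that holds for every choice of local minimizers. The bounds do not improve on a grid of initial guesses. Their significance is that they require no control over where the solver starts or where it goes.

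The proof is related to Earnshaw's theorem in electrostatics. At a local minimum the Laplacian of the logarithm of the deflated objective is nonnegative. Summed over the runs, this bounds the energy of the deflated points for the kernel $-\Delta\log\mu$. On the sphere this kernel is positive semidefinite and annihilates only the constants, so the bound forces equidistribution. Equidistribution is well known when each new point is a \emph{global} minimizer of the potential of its predecessors, as for Leja and greedy energy points \cite{Leja,LGS} and in kernel herding \cite{CWS}. The closest such result is that of Brown and Steinerberger \cite{BS}, who obtain optimal Wasserstein rates with the Green's function. Our summation over the runs comes from that literature. The Laplacian inequality was used by Balagu\'e et al.\ \cite{BCLR} to bound the dimension of local minimizers of interaction energies. Related mechanisms occur for self-repelling diffusions \cite{BenG}, which rely on noise, and for local minima taken jointly over all points and weights \cite{LKS}. Here the old points never move, and each new point is only a local minimizer.

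Section~\ref{sec:ops} shows why the Euclidean operator fails and defines the chordal operators. Section~\ref{sec:main} contains the method, the main theorem and its proof. Section~\ref{sec:examples} treats Gauss--Newton solvers and some examples, including the inverse eigenvalue problem of \cite{BWB}.

\section{Deflation operators}\label{sec:ops}

Let $r:\R^\ell\to\R^m$ be $C^2$ and let $f=\frac12\|r\|^2$, where $\|\cdot\|$ is the Euclidean norm. We assume throughout that $f>0$. This is achieved by appending a nonzero constant to $r$, which changes neither the local minimizers nor the undeflated Gauss--Newton steps. As in \cite{BWB} we write $\eta=\log\mu$.

\subsection{The Euclidean operator}

The standard operator is $\mu(x;y)=\sigma+\|x-y\|^{-2}$ with shift $\sigma\ge0$. If every minimizer is deflated, then the number of runs that can end in a given region has a bound that does not involve the dimension.

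\begin{theorem}\label{thm:euclid}
Let $\ell\ge4$, and for each $n\ge0$ let $y_{n+1}$ be a local minimizer of
\[
f(x)\prod_{i=1}^n\bigl(\sigma+\|x-y_i\|^{-2}\bigr)^2 .
\]
Let $E\subset\R^\ell$ have diameter at most $R$, and suppose that the Hessian of $\frac12\log f$ is at most $\lambda I$ on $E$, where $\lambda\ge0$. Then $E$ contains at most $1+\lambda R^2(1+\sigma R^2)^2$ of the points $y_i$. In particular $\|y_n\|\to\infty$.
\end{theorem}

\begin{proof}
With $d=\|x-y\|$ we have $\eta=\log(1+\sigma d^2)-2\log d$, so
\[
-\Delta\eta=\frac{2(\ell-2)+2(\ell-4)\sigma d^2}{d^2(1+\sigma d^2)^2}\ \ge\ \frac{\ell}{d^2(1+\sigma d^2)^2}.
\]
Suppose that $y_{n+1}$ and $N$ earlier points lie in $E$. The Laplacian of $\frac12\log f+\sum_{i\le n}\eta(\cdot\,;y_i)$ at $y_{n+1}$ is nonnegative, and it is at most $\ell\lambda-N\ell R^{-2}(1+\sigma R^2)^{-2}$. This bounds $N$.
\end{proof}

\begin{example}\label{ex:miss}
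Let $\ell\ge4$, $\sigma>0$ and $r(x)=(1,x)$. The deflated objectives tend to infinity at infinity and at the poles, so a sequence as in Theorem~\ref{thm:euclid} exists, with $y_1=0$. It misses some closed ball, with centre $z$ say. Replace the first component of $r$ by a smooth positive function $a$ that equals $1$ outside this ball and satisfies $a(x)^2=\text{const}-\|x\|^2+\|x-z\|^2$ near $z$. Now $z$ is a nondegenerate local minimizer, and the $y_i$ are still successive local minimizers. The undeflated Gauss--Newton step from each $y_i$ lands exactly at the origin, so $z$ is never found.
\end{example}

\subsection{Chordal deflation operators}

The stereographic map $X(x)=(2x,\|x\|^2-1)/(1+\|x\|^2)$ identifies $\R^\ell\cup\{\infty\}$ with the unit sphere $\Sph\subset\R^{\ell+1}$. The chordal distance is
\[
\chi(x,y)=\tfrac12\|X(x)-X(y)\|=\frac{\|x-y\|}{\sqrt{(1+\|x\|^2)(1+\|y\|^2)}}\in[0,1].
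\]
We insert it into the shifted operator of \cite{FBF} and into the exponential operator of \cite{BWB}:
\begin{align}
\mu(x;y)&=\sigma+\chi(x,y)^{-2},\quad\sigma\ge0, & s&=2,\label{eq:P}\\
\mu(x;y)&=\exp\bigl(1/\chi(x,y)\bigr), & s&=3.\label{eq:E}
\end{align}
The number $s$ is the order of the singularity of the Laplacian of $\eta$, and we shall need $\ell>s$. The change is a small one, since $\chi(x,0)^{-2}=1+\|x\|^{-2}$ is exactly the standard operator with unit shift.

Let $\omega$ be the uniform probability measure on $\Sph$. Its density on $\R^\ell$ is proportional to $(1+\|x\|^2)^{-\ell}$. The Laplace--Beltrami operator of $\Sph$ is
\begin{equation}\label{eq:LB}
\LS=\tfrac14(1+\|x\|^2)^2\Delta-\tfrac12(\ell-2)(1+\|x\|^2)\,x\cdot\nabla .
\end{equation}
In particular,
\begin{equation}\label{eq:pole}
\LS\log(1+\|x\|^2)=\ell-1-\tfrac12(\ell-2)(1+\|x\|^2).
\end{equation}

\subsection{Multiple deflations}

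After $n$ deflations the objective and half its logarithm are
\begin{equation}\label{eq:Fn}
F_n(x)=\mu_0(x)^2f(x)\prod_{i=1}^n\mu(x;y_i)^{2w_i},\qquad
U_n=\tfrac12\log F_n=U_0+\sum_{i=1}^nw_i\,\eta(\cdot\,;y_i).
\end{equation}
The exponents $w_i$ lie in a fixed interval $[w_-,w_+]\subset(0,\infty)$. The default is $w_i=1$, and with $\sigma=0$ and $w_i=\theta/2$ we obtain the operator $\chi^{-\theta}$ for any $\theta>0$. The fixed weight $\mu_0>0$ is $C^2$, and its purpose is to control the behaviour at infinity. We require that for some $\Lambda\ge0$,
\begin{equation}\label{eq:A}
\LS U_0\le\Lambda\quad\text{on }\R^\ell .
\end{equation}

\begin{lemma}\label{lem:weight}
Let $\ell\ge3$.
\begin{enumerate}
\item For every positive $C^2$ function $f$ and every ball, there is a weight $\mu_0$ that equals $1$ on the ball and satisfies \eqref{eq:A}.
\item If $f$ is a positive polynomial whose terms of top degree form a positive definite form, then $\mu_0=(1+\|x\|^2)^\kappa$ satisfies \eqref{eq:A} for all sufficiently large $\kappa$.
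\end{enumerate}
With these weights every $F_n$ has a local minimizer.
\end{lemma}

\begin{proof}
For the first part, take a smooth compactly supported function $\xi$ equal to $1$ on the ball, and define $\mu_0$ by $2U_0=\xi\log f+(1-\xi)\log(1+\|x\|^2)$. Then $\LS U_0$ is continuous, and by \eqref{eq:pole} it is bounded above outside a compact set.

For the second part, the gradient and Hessian of $\log f$ are $O(\|x\|^{-1})$ and $O(\|x\|^{-2})$. Hence $\LS\log f=O(1+\|x\|^2)$ by \eqref{eq:LB}, and \eqref{eq:pole} gives the claim.

In both cases $F_0\to\infty$ at infinity. Since $\mu\ge1$, the function $F_n$ tends to infinity there and at the $y_i$, so it attains its minimum.
\end{proof}

\section{Deflation techniques on the sphere}\label{sec:main}

The method is Algorithm~\ref{alg:main}. The point that is deflated is the minimizer of the \emph{deflated} objective, whether or not it is spurious. The undeflated run that follows is Wilkinson's purification \cite{Wilkinson}, and it has no influence on later runs.

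\begin{algorithm}
\caption{Chordal deflation}\label{alg:main}
\begin{algorithmic}
\For{$n=0,1,2,\dots$}
\State Compute a local minimizer $y_{n+1}$ of $F_n$, by any method and from any initial guess.
\State Run an undeflated method on $f$ from $y_{n+1}$, and record its limit if it converges.
\State Choose $w_{n+1}\in[w_-,w_+]$ and set $F_{n+1}=\mu(\cdot\,;y_{n+1})^{2w_{n+1}}F_n$.
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis allows the first step to be inexact.

\begin{definition}\label{def:adm}
Fix $\tau\ge0$. A sequence of distinct points $y_1,y_2,\ldots\in\R^\ell$ is \emph{admissible} if
\[
\LS U_n(y_{n+1})\ge-\tau(n+1)^{s/\ell}\qquad(n\ge0).
\]
\end{definition}

By \eqref{eq:LB}, this inequality holds with $\tau=0$ wherever $F_n$ has zero gradient and a positive semidefinite Hessian. Thus every sequence of successive local minimizers is admissible.

\begin{definition}
A local minimizer $z$ of $f$ \emph{has capture radius} $\rho\in(0,1]$ if the undeflated method converges to $z$ from every $x\in\R^\ell$ with $\chi(x,z)<\rho$.
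\end{definition}

For Newton's method every nondegenerate local minimizer has a positive capture radius. The same is true for Gauss--Newton with Armijo backtracking if $J_r(z)$ has full column rank, by the capture theorem \cite[Proposition 1.2.5]{Bertsekas}.

We write
\[
S_n=\sum_{i=1}^nw_i,\qquad \nu_n=\frac1{S_n}\sum_{i=1}^nw_i\,\delta_{y_i},\qquad
W_1(\nu,\omega)=\sup_\varphi\Bigl|\int\varphi\,d(\nu-\omega)\Bigr|,
\]
where the supremum is over all functions on $\Sph$ that are $1$-Lipschitz for $\chi$. In this section $C$ and $c$ denote positive constants that depend only on $\ell$, the operator $\mu$, $\tau$ and $w_\pm$, and $\asymp$ denotes equality up to such constants.

\begin{theorem}\label{thm:main}
Let $\mu$ be \eqref{eq:P} or \eqref{eq:E}, let $\ell>s$, and assume \eqref{eq:A}. Let $y_1,y_2,\dots$ be any admissible sequence, and put
\[
\gamma=1-s/\ell,\qquad A_n=1+\Lambda n^{-s/\ell}.
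\]
Then the following hold for all $n\ge2$ and $\rho\in(0,1]$.
\begin{enumerate}
\item The number of local minimizers of $f$ with capture radius $\rho$ that are not recorded in the first $n$ runs is at most
\begin{equation}\label{eq:missed}
CA_n\,\rho^{-\ell}\,(n\rho^\ell)^{-\gamma}.
\end{equation}
In particular all of them have been recorded once
\begin{equation}\label{eq:all}
n\ge C\bigl(\rho^{-\ell(2\ell-s)/(\ell-s)}+\Lambda\rho^{\,s-2\ell}\bigr).
\end{equation}
\item The deflated points equidistribute, with
\[
W_1(\nu_n,\omega)\le CA_n^{1/2}\times
\begin{cases}
n^{-1/\ell}, & \ell\ge s+3,\\
n^{-1/\ell}\log n, & \ell=s+2,\\
n^{-1/(2\ell)}, & \ell=s+1.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Together with Lemma~\ref{lem:weight}, this shows that for every positive $C^2$ objective in more than $s$ variables, each local minimizer with a positive capture radius is found after finitely many runs. This includes the minimizers outside the ball in that lemma. The next three subsections contain the proof.

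\subsection{Gaussian kernels}

We recall some standard facts about spherical harmonics \cite[Chapter 5]{BHS}. By the Funk--Hecke formula, an integrable kernel that depends only on $X(x)\cdot X(y)$ acts on the harmonics of degree $j$ in $L^2(\omega)$ as a scalar, which we call its $j$th eigenvalue. For an integer $p\ge0$, the $j$th eigenvalue $c_{pj}$ of $(X(x)\cdot X(y))^p$ is nonnegative. It vanishes for $p<j$ and is positive for $p=j$.

For $t>0$ let
\[
G_t(x,y)=e^{-t\chi(x,y)^2}=e^{-t/2}\,e^{t\,X(x)\cdot X(y)/2}.
\]
Its eigenvalues are $g_j(t)=e^{-t/2}\sum_{p\ge j}c_{pj}(t/2)^p/p!$. From this series and the positivity of $G_t$,
\begin{equation}\label{eq:gj}
0<g_j(t)\le g_0(t),\qquad g_j(t)\le e^{t'/2}(t/t')^jg_j(t')\quad(t\le t').
\end{equation}
A chordal ball of radius $\rho\le1$ has measure $\asymp\rho^\ell$. Hence for $t\ge1$,
\begin{equation}\label{eq:g0}
g_0(t)\asymp t^{-\ell/2},\qquad \int\chi(x,y)G_t(x,y)\,d\omega(y)\le Ct^{-1/2}g_0(t).
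\end{equation}

Let $\Pi_j$ be the projection onto the harmonics of degree $j$. For finite signed measures $\zeta$ and $\zeta'$,
\[
\langle\zeta,\zeta'\rangle_t:=\iint G_t\,d\zeta\,d\zeta'=\sum_{j\ge0}g_j(t)\langle\Pi_j\zeta,\Pi_j\zeta'\rangle_{L^2(\omega)} .
\]
This form is positive semidefinite, so it obeys the Cauchy--Schwarz inequality. For fixed $n$ we measure the irregularity of the deflated points at scale $t^{-1/2}$ by
\begin{equation}\label{eq:q}
q_t=\langle\nu_n-\omega,\nu_n-\omega\rangle_t=\iint\bigl(G_t-g_0(t)\bigr)\,d\nu_n\,d\nu_n=\sum_{j\ge1}g_j(t)\|\Pi_j\nu_n\|_{L^2}^2 .
\end{equation}
Note that $0\le q_t\le1$.

The kernel that governs the method is
\[
K(x,y)=-\LS\eta(x;y)\qquad(x\ne y),
\]
where the Laplacian acts on $x$. It depends only on $\chi(x,y)$, so it is symmetric.

\begin{lemma}\label{lem:kernel}
Let $\mu$ be \eqref{eq:P} or \eqref{eq:E} and let $\ell>s$. There are a locally integrable function $b$ on $[0,\infty)$ and a number $T_0\ge1$ such that
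\begin{enumerate}
\item $K(x,y)=\int_0^\infty b(t)\bigl(G_t(x,y)-g_0(t)\bigr)\,dt$ for $x\ne y$;
\item $b(t)\asymp t^{s/2-1}$ for $t\ge T_0$, and in particular $b$ is positive there;
\item $\int_0^{T_0}b(t)g_j(t)\,dt\ge0$ for every $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{An energy estimate}

\begin{proposition}\label{prop:energy}
Under the hypotheses of Theorem~\ref{thm:main}, let $T=n^{2/\ell}$ and suppose that $T\ge T_0$. Then
\[
\int_{T_0}^Tt^{s/2-1}q_t\,dt\le CA_nn^{-\gamma}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:Fn}, \eqref{eq:A} and admissibility, for every $p\ge1$,
\begin{equation}\label{eq:key}
\sum_{i<p}w_iK(y_p,y_i)=\LS U_0(y_p)-\LS U_{p-1}(y_p)\le\Lambda+\tau p^{s/\ell}.
\end{equation}
Multiply by $2w_p$ and sum over $p\le n$. Since $K$ is symmetric,
\begin{equation}\label{eq:sum}
\sum_{\substack{i,p\le n\\ i\ne p}}w_iw_pK(y_p,y_i)\le2S_n(\Lambda+\tau n^{s/\ell}).
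\end{equation}

To restore the diagonal terms we truncate the kernel, as is usual in lower bounds for Riesz energies \cite{Wagner}. Let $K_T=\int_0^Tb(t)(G_t-g_0(t))\,dt$. Lemma~\ref{lem:kernel} and \eqref{eq:g0} give
\[
|K_T|\le\int_0^T|b|\le CT^{s/2},\qquad K_T-K\le\int_T^\infty b\,g_0\le CT^{(s-\ell)/2}.
\]
We use the first bound on the diagonal and the second off it. Since $S_n\asymp n$ and $\sum w_i^2\asymp n$, inequality \eqref{eq:sum} yields
\[
\iint K_T\,d\nu_n\,d\nu_n\le C\Bigl(\frac{\Lambda+n^{s/\ell}}{n}+T^{(s-\ell)/2}+\frac{T^{s/2}}n\Bigr)\le CA_nn^{-\gamma}.
\]
By \eqref{eq:q} the left-hand side equals $\int_0^Tb(t)q_t\,dt$. The part of this integral over $[0,T_0]$ is
\[
\sum_{j\ge1}\|\Pi_j\nu_n\|_{L^2}^2\int_0^{T_0}b(t)g_j(t)\,dt\ \ge0,
\]
where the interchange is justified because $q_t\le1$ and $b$ is locally integrable. On $[T_0,T]$ we have $b(t)\ge ct^{s/2-1}$, and the result follows.
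\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $z_1,\dots,z_M$ be distinct local minimizers with capture radius $\rho$ that have not been recorded. Then $\chi(z_p,y_i)\ge\rho$ for all $p$ and all $i\le n$. The $z_p$ are also at mutual distance at least $\rho$, since a run started at one of them cannot have two limits.

By comparing volumes, at most $Ch^\ell$ of the $z_p$ lie in any ball of radius $h\rho$ with $h\ge1$. Therefore, with $\zeta=\sum_p\delta_{z_p}$ and $t\ge\rho^{-2}$,
\begin{equation}\label{eq:pack}
M\le C\rho^{-\ell},\qquad \langle\zeta,\zeta\rangle_t\le CM\sum_{h=1}^\infty h^\ell e^{-(h-1)^2}\le CM .
\end{equation}

By \eqref{eq:g0} we can fix a constant $L\ge T_0$ such that $e^{-L}g_0(t)\le\frac12g_0(2t)$ for all $t\ge1$. Let $t_*=L\rho^{-2}$, and for $t\ge t_*$ consider
\[
\psi(y)=\sum_{p=1}^M\bigl(G_{2t}(z_p,y)-e^{-L}G_t(z_p,y)\bigr).
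\]
Since $G_{2t}=G_t^2$ and $G_t(z_p,y_i)\le e^{-L}$, we have $\psi(y_i)\le0$ for every $i\le n$. On the other hand $\int\psi\,d\omega\ge\frac12Mg_0(2t)$. The Cauchy--Schwarz inequality and \eqref{eq:pack} now give
\[
cMt^{-\ell/2}\le\int\psi\,d(\omega-\nu_n)\le|\langle\zeta,\omega-\nu_n\rangle_{2t}|+|\langle\zeta,\omega-\nu_n\rangle_t|\le CM^{1/2}\bigl(q_{2t}^{1/2}+q_t^{1/2}\bigr).
\]
Thus $Mt^{-\ell}\le C(q_t+q_{2t})$ for all $t\ge t_*$.

If $4t_*\le n^{2/\ell}$, multiply by $t^{s/2-1}$, integrate over $[t_*,2t_*]$ and apply Proposition~\ref{prop:energy}. This gives $Mt_*^{s/2-\ell}\le CA_nn^{-\gamma}$, that is,
\[
M\le CA_nn^{-\gamma}\rho^{\,s-2\ell}=CA_n\rho^{-\ell}(n\rho^\ell)^{-\gamma}.
\]
If $4t_*>n^{2/\ell}$, then $n\rho^\ell\le C$ and the same bound follows from \eqref{eq:pack}. This proves \eqref{eq:missed}.

Finally, $A_nn^{-\gamma}=n^{-\gamma}+\Lambda/n$. Hence \eqref{eq:missed} is less than one when \eqref{eq:all} holds with a sufficiently large constant.
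\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Since $W_1\le1$, we may assume that $T=n^{2/\ell}\ge2T_0$. Let $\varphi$ be $1$-Lipschitz. After subtracting a constant, $|\varphi|\le1$.

Let $P_t$ be the integral operator with kernel $G_t/g_0(t)$. These operators commute and do not increase the supremum norm. By \eqref{eq:g0},
\[
\|\varphi-P_t\varphi\|_\infty\le Ct^{-1/2}\qquad(t\ge1).
\]
For any bounded function $v$, expansion in harmonics and \eqref{eq:gj} give
\begin{equation}\label{eq:smooth}
\Bigl|\int P_tv\,d(\nu_n-\omega)\Bigr|\le\|v\|_{L^2}\Bigl(\sum_{j\ge1}\frac{g_j(t)^2}{g_0(t)^2}\|\Pi_j\nu_n\|_{L^2}^2\Bigr)^{1/2}\le\|v\|_\infty\Bigl(\frac{q_t}{g_0(t)}\Bigr)^{1/2}.
\end{equation}

Let $I$ be the largest integer with $2^{I+1}T_0\le T$. By Proposition~\ref{prop:energy}, for each $0\le i\le I$ there is $t_i\in[2^iT_0,2^{i+1}T_0]$ with $q_{t_i}\le CA_nn^{-\gamma}t_i^{-s/2}$. Hence
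\[
e_i:=\bigl(q_{t_i}/g_0(t_i)\bigr)^{1/2}\le CA_n^{1/2}n^{-\gamma/2}\,2^{i(\ell-s)/4}.
\]
Put $R_i=P_{t_i}P_{t_{i+1}}\cdots P_{t_I}$. Then
\[
\varphi=(\varphi-P_{t_I}\varphi)+\sum_{i=0}^{I-1}R_{i+1}(\varphi-P_{t_i}\varphi)+R_0\varphi .
\]
Integrate against $\nu_n-\omega$. Bound the first term in the supremum norm, and apply \eqref{eq:smooth} to the leading factor of $R_{i+1}$ or $R_0$ in the others. Since $2^I\asymp n^{2/\ell}$,
\[
\Bigl|\int\varphi\,d(\nu_n-\omega)\Bigr|\le Cn^{-1/\ell}+C\sum_{i=0}^I2^{-i/2}e_i\le Cn^{-1/\ell}+CA_n^{1/2}n^{-\gamma/2}\sum_{i=0}^I2^{i(\ell-s-2)/4}.
\]
The last sum is $O(n^{(\ell-s-2)/(2\ell)})$, $O(\log n)$ and $O(1)$ in the three cases of the theorem. As $\gamma/2=(\ell-s)/(2\ell)$, the stated bounds follow.
\end{proof}

\subsection{Sharpness and non-convergence}

The rate $n^{-1/\ell}$ cannot be improved by any choice of points and weights. Indeed, balls of radius $cn^{-1/\ell}$ about $n$ points cover at most half of $\Sph$, so testing with the distance to these points gives $W_1\ge\frac12cn^{-1/\ell}$.

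The first exponent in \eqref{eq:all} is sharp for admissible sequences.

\begin{proposition}\label{prop:sharp}
Let $\ell>s$, $\tau>0$ and $w_i=1$, and let $U_0$ be constant. For every open chordal ball $H$ of sufficiently small radius $\rho$, there is a finite admissible sequence of length at least $c\rho^{-\ell(2\ell-s)/(\ell-s)}$ that avoids $H$.
\end{proposition}

\begin{proof}
Set $K=+\infty$ on the diagonal. By Appendix~\ref{app}, $K$ is lower semicontinuous, bounded below and $O(\chi^{-s})$, and it has mean zero in each variable. Let $\pi$ minimize $\iint K\,d\pi\,d\pi$ among probability measures on the compact set $\Sph\setminus H$, and let $\mathcal E$ be the minimum. Comparison with the normalized restriction of $\omega$, together with the mean zero property, gives
\[
\mathcal E\le\omega(\Sph\setminus H)^{-2}\iint_{H\times H}K\,d\omega\,d\omega\le C\rho^{2\ell-s}.
\]
In particular $\pi$ has no atoms. By Frostman's theorem, $\int K(x,y)\,d\pi(x)\le\mathcal E$ at every point $y$ of the support of $\pi$ \cite[Section 4.2]{BHS}.

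If $y_1,\dots,y_n$ lie in this support, the $\pi$-mean of $\sum_iK(\cdot,y_i)$ is at most $n\mathcal E$. So the support contains a new point $y_{n+1}\ne\infty$ with
\[
\LS U_n(y_{n+1})=-\sum_{i\le n}K(y_{n+1},y_i)\ge-Cn\rho^{2\ell-s}.
\]
This point is admissible as long as $Cn^\gamma\rho^{2\ell-s}\le\tau$.
\end{proof}

The points in Proposition~\ref{prop:sharp} need not be local minimizers. We do not know whether exact local minimizers satisfy a better bound than \eqref{eq:all}.

Some second order condition is essential. If $F_0=1+\|x\|^2$ and $y_1,\dots,y_n$ lie on a coordinate axis, then by symmetry a minimizer of $F_n$ along that axis is stationary in $\R^\ell$. A sequence of stationary points can therefore stay on a line.

Some restriction on the dimension is also needed. For $\ell=1$ there is a local minimizer between any two neighbouring poles, so the sequence can stay in a bounded interval. We leave the cases $2\le\ell\le s$ open. This does not limit the problems that can be solved: appending extra variables, together with residuals equal to those variables, raises $\ell$ and preserves the local minima. Alternatively one can use bounded penalties, like those of \cite{LP,Kushima}.

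\begin{proposition}
Let $\ell\ge1$ and $t>0$, take $\eta=G_t$ in \eqref{eq:Fn}, and assume \eqref{eq:A}. If each $y_{n+1}$ is a local minimizer of $F_n$, then $\nu_n\to\omega$ weakly.
\end{proposition}

\begin{proof}
Now $K=-\LS G_t$ is continuous, with eigenvalues $j(j+\ell-1)g_j(t)$. Inequality \eqref{eq:sum} holds with $\tau=0$, and the diagonal terms add $O(n)$. Hence
\[
\sum_{j\ge1}j(j+\ell-1)g_j(t)\|\Pi_j\nu_n\|_{L^2}^2=O(1/n),
\]
and $\Pi_j\nu_n\to0$ for each $j\ge1$.
\end{proof}

\section{Implementation and examples}\label{sec:examples}

\subsection{The ``bad'' deflated Gauss--Newton step}

Admissible points can be computed without second derivatives. Write $F_n=\frac12\|\hat r\|^2$, where $\hat r=\hat\mu r$ and $\hat\mu=\mu_0\prod_i\mu(\cdot\,;y_i)^{w_i}$. The Gauss--Newton step for $\hat r$ is
\[
\hat p(x)=-\bigl(J_{\hat r}^TJ_{\hat r}\bigr)^{-1}\nabla F_n(x).
\]
This is the ``bad'' deflated step of \cite{BWB}, where it is expressed in terms of the undeflated Jacobian.

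\begin{proposition}
Let $r$ and $\mu_0$ be real analytic, let $J_r$ have full column rank everywhere, let one component of $r$ be a nonzero constant, and let $F_0\to\infty$ at infinity. Fix $y_1,\dots,y_n$, their exponents and a level $B>0$. Then for every sufficiently small $h>0$ and almost every $x^0$ with $F_n(x^0)<B$, the iteration $x^{k+1}=x^k+h\hat p(x^k)$ converges to a point at which $F_n$ has zero gradient and a positive semidefinite Hessian.
\end{proposition}

\begin{proof}
We have $J_{\hat r}=\hat\mu J_r+r\nabla\hat\mu^T$. If $J_{\hat r}v=0$, the constant component gives $\nabla\hat\mu^Tv=0$. Then $J_rv=0$, and so $v=0$. Thus $J_{\hat r}^TJ_{\hat r}$ is positive definite, uniformly on the set $\{F_n\le B+1\}$, which is compact and avoids the poles.

For small $h$, Taylor's theorem shows that $\Phi(x)=x+h\hat p(x)$ satisfies
\[
F_n(\Phi(x))\le F_n(x)-c'h\|\nabla F_n(x)\|^2\quad\text{on }\Omega=\{F_n<B\}
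\]
for some $c'>0$. Hence $\Phi$ maps $\Omega$ into itself, and its derivative is invertible there if $h$ is small. The iterates stay in a compact set on which $F_n$ is analytic, and their step lengths are comparable to $h\|\nabla F_n\|$. By the {\L}ojasiewicz argument of \cite[Theorem 3.2]{AMA}, such a descent sequence converges. Its limit is a fixed point of $\Phi$, and so is stationary.

If the Hessian $H$ of $F_n$ at the limit has a negative eigenvalue, then $\Phi'=I-h(J_{\hat r}^TJ_{\hat r})^{-1}H$ has an eigenvalue greater than one there. For a $C^1$ self-map with everywhere invertible derivative, the initial points that converge to such fixed points form a null set \cite[Theorem 2]{Lee}.
\end{proof}

\subsection{A problem with many local minima}

For small $\delta>0$ let
\[
r(x)=\bigl(1,\sin(x_1/\delta),\dots,\sin(x_\ell/\delta)\bigr),\qquad \ell\ge3 .
\]
There are $N\asymp\delta^{-\ell}$ local minimizers in the unit ball. By scaling, each has capture radius $c\delta$ for the Gauss--Newton method. The first weight in Lemma~\ref{lem:weight}, with a fixed cutoff, gives $\Lambda=O(\delta^{-2})$. For the operator \eqref{eq:P} we therefore have $A_n=O(1)$ when $n\ge N$.

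By \eqref{eq:missed}, the proportion of these minimizers still missing after $n\ge N$ runs is $O\bigl((N/n)^{1-2/\ell}\bigr)$, uniformly in $\delta$. So any fixed proportion less than one is found in $O(N)$ runs, whichever local minimizers the solver returns. This order is optimal, since each run records at most one minimizer.

\subsection{Concentrating the search}

The exponents can direct the search towards small residuals. It suffices to deflate poor points more strongly.

\begin{corollary}
Let $p>0$ be Lipschitz on $\Sph$. Under the hypotheses of Theorem~\ref{thm:main}, choose $w_i=1/p(y_i)$. Then $\frac1n\sum_{i\le n}\delta_{y_i}$ converges to the probability measure proportional to $p\,\omega$, at the rates in part 2 of that theorem, with constants that also depend on $p$.
\end{corollary}

\begin{proof}
We have $\frac1n\sum_i\varphi(y_i)=\int\varphi p\,d\nu_n\big/\int p\,d\nu_n$. If $\varphi$ is $1$-Lipschitz and $|\varphi|\le1$, the Lipschitz constants of $\varphi p$ and $p$ are bounded in terms of $p$. The denominator is at least $\min p$. Apply the theorem to both integrals.
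\end{proof}

For example, if $f\to\infty$ at infinity we may take $p=\exp(-a\min(f,B))$ with $a,B>0$. No normalizing constant is needed.

\subsection{Inverse eigenvalue problems}

Let $A(x)=A^{(0)}+\sum_{i=1}^\ell x_iA^{(i)}$, where the matrices are Hermitian and $A^{(1)},\dots,A^{(\ell)}$ are linearly independent. After an affine change of variables, we may assume that these $\ell$ matrices are orthonormal in the Frobenius inner product and orthogonal to $A^{(0)}$. Up to an additive constant $\delta>0$, the objective used in \cite{BWB} to fit spin Hamiltonians is
\begin{equation}\label{eq:iep}
f(x)=\delta+\tfrac12\sum_j\bigl(\lambda_j(x)-\lambda_j\bigr)^2 .
\end{equation}
Here the eigenvalues $\lambda_j(x)$ of $A(x)$ and the real data $\lambda_j$ are both in increasing order. This function need not be differentiable where eigenvalues cross, but that does no harm.

\begin{corollary}
Let $f$ be \eqref{eq:iep} with this normalization, and let $\ell>s$ and $\mu_0=1$. There is a finite $\Lambda$ such that the conclusions of Theorem~\ref{thm:main} hold for every sequence of successive local minimizers.
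\end{corollary}

\begin{proof}
By the Hoffman--Wielandt theorem (compare \cite{ChenChu}), $f=\min_Zf_Z$, where $Z$ ranges over the Hermitian matrices with eigenvalues $\lambda_j$ and
\[
f_Z(x)=\delta+\tfrac12\|A(x)-Z\|_F^2=\tfrac12\|x-c_Z\|^2+d_Z .
\]
The pairs $(c_Z,d_Z)$ form a compact set, and $d_Z\ge\delta$. By \eqref{eq:LB},
\[
\LS\log f_Z=-\tfrac12(\ell-2)\|x\|^2+O(1+\|x\|)
\]
uniformly in $Z$. So $\frac12\LS\log f_Z\le\Lambda$ for some $\Lambda\ge0$ independent of $Z$.

Given $p$, choose $Z$ with $f_Z(y_p)=f(y_p)$. As $f_Z\ge f$, the point $y_p$ remains a local minimizer of $F_{p-1}$ when $f$ is replaced by $f_Z$. Hence $\sum_{i<p}w_iK(y_p,y_i)\le\Lambda$. This is the bound \eqref{eq:key}, which is the only place where smoothness, \eqref{eq:A} and admissibility were used.
\end{proof}

\section{Conclusions}

When the spurious minima of a deflated objective are themselves deflated in the chordal metric, they are forced to spread over the whole space. For positive $C^2$ objectives in at least three variables, weighted so that \eqref{eq:A} holds, any solver that returns local minimizers therefore leads to every nondegenerate local minimum after purification. With the Euclidean operator the same procedure can fail.

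We have not carried out numerical experiments, and we have not tracked how the constants depend on the dimension. The analysis does not cover the ``good'' method of \cite{BWB}, which does not minimize a deflated objective. The main question left open is whether exact local minimizers capture every minimum within about $\rho^{-\ell}$ runs. By Proposition~\ref{prop:sharp}, a proof would need more than the Laplacian test of Definition~\ref{def:adm}. The vanishing of the gradient, which our estimates do not otherwise use, is the natural candidate.

\appendix
\section{Proof of Lemma \ref{lem:kernel}}\label{app}

\begin{proof}
Put $u=\chi(x,y)^2=\frac12(1-X(x)\cdot X(y))$. For a function of $u$ alone,
\[
\LS\phi(u)=u(1-u)\phi''(u)+\tfrac\ell2(1-2u)\phi'(u).
\]

\emph{Step 1: a formula for $K$.} For \eqref{eq:P} we have $\eta=-\log u+\log(1+\sigma u)$. If $\sigma=0$, then
\[
K=\frac{\ell-2}{2u}-(\ell-1).
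\]
If $\sigma>0$, the second logarithm adds $c_0+c_1(u+1/\sigma)^{-1}+c_2(u+1/\sigma)^{-2}$ to $K$, for some real constants $c_0,c_1,c_2$. For \eqref{eq:E} we have $\eta=u^{-1/2}$ and
\[
K=\frac{\ell-3}4\,u^{-3/2}-\frac{2\ell-3}4\,u^{-1/2}.
\]
Using $u^{-a}=\Gamma(a)^{-1}\int_0^\infty t^{a-1}e^{-tu}\,dt$, we obtain $K=\text{const}+\int_0^\infty b(t)G_t\,dt$, where in the two cases
\[
b(t)=\frac{\ell-2}2+(c_1+c_2t)e^{-t/\sigma}\qquad\text{and}\qquad
b(t)=\frac{(\ell-3)\,t^{1/2}}{4\Gamma(3/2)}-\frac{(2\ell-3)\,t^{-1/2}}{4\Gamma(1/2)} .
\]
Here and below $e^{-t/\sigma}$ means $0$ if $\sigma=0$. The function $b$ is locally integrable. Since $\ell>s$, there is $t_0\ge1$ such that $b(t)\asymp t^{s/2-1}$ for $t\ge t_0$. Also $\int_0^\infty|b|g_0<\infty$ by \eqref{eq:g0}.

\emph{Step 2: the eigenvalues of $K$.} We have $|\eta|+|\nabla\eta|=O(\chi^{1-s})$ and $K=O(\chi^{-s})$, so $\eta$ and $K$ are integrable. Apply Green's formula to $\eta(\cdot\,;y)$ and a harmonic of degree $j$, outside a ball of radius $\epsilon$ about $y$. The boundary terms are $O(\epsilon^{\ell-s})$, so they vanish in the limit. Hence the $j$th eigenvalue of $K$ is $j(j+\ell-1)\eta_j$, where $\eta_j$ is that of $\eta$. For $j=0$ this says that $K$ has mean zero. That determines the constant in Step 1 and proves part 1.

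For \eqref{eq:P}, Frullani's integral gives
\[
\eta=\log(1+\sigma)+\int_0^\infty\bigl(e^{-tu}-e^{-t}\bigr)\bigl(1-e^{-t/\sigma}\bigr)\frac{dt}t .
\]
For \eqref{eq:E} we have $\eta=\Gamma(1/2)^{-1}\int_0^\infty t^{-1/2}e^{-tu}\,dt$. Both integrands are nonnegative, so Fubini's theorem applies. It shows that for $j\ge1$, the eigenvalue $\eta_j$ is the integral of $g_j(t)$ against a positive density. Thus $\eta_j>0$, and by part 1,
\begin{equation}\label{eq:pos}
\int_0^\infty b(t)g_j(t)\,dt=j(j+\ell-1)\eta_j>0\qquad(j\ge1).
\end{equation}

\emph{Step 3: the choice of $T_0$.} By \eqref{eq:gj}, $g_j(t)\le e^{3t_0/2}2^{-j}g_j(t')$ whenever $t\le t_0$ and $t'\in[2t_0,3t_0]$. Therefore
\[
\int_0^{t_0}|b|\,g_j\le C2^{-j}\int_{2t_0}^{3t_0}b\,g_j ,
\]
with $C$ independent of $j$. As $b>0$ on $[t_0,\infty)$, part 3 holds for every $T_0\ge3t_0$ and every $j$ with $2^j\ge C$. For the finitely many remaining $j\ge1$, it holds by \eqref{eq:pos} once $T_0$ is large enough. Part 2 holds because $T_0\ge t_0$.
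\end{proof}

\end{document}
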